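# Sharp Tests of Stochastic Mechanistic Interaction between Dependent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berzuini and Dawid showed that superadditivity of the risks attached to two dichotomized causal factors implies mechanistic interaction, provided that the underlying factors are independent. We extend their theorem to factors with likelihood ratio dependence of either sign and any strength. The test acquires a correction that is computable from the dichotomized data and vanishes under independence. Their positivity condition is not needed, and we obtain bounds on the strength and prevalence of the interaction. The correction and both bounds are sharp. In particular, whenever the observed risks increase with exposure and the corrected test fails, a model without interaction reproduces the data exactly. We also characterize the distributions of the factors that need no correction, and extend the test to interaction among any number of positively dependent factors.

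## 1 Introduction

Suppose that two factors, $A$ and $B$, each raise the probability of an event $Y=1$, and that a study records only whether each factor is high or low. We would like to know whether the factors cooperate in producing the event, or could be acting through separate mechanisms.

Write $R_{ij}$ for the observed risk when $A$ is at level $i$ and $B$ at level $j$, with $0$ for low and $1$ for high, and put $S_{ij}=1-R_{ij}$. The usual criterion is

*Superadditivity:*
$$D:=R_{11}-R_{10}-R_{01}+R_{00}>0. \tag{1}$$

The main theorem of Berzuini and Dawid (2016), hereafter BD, states that (1) implies a synergistic departure from the noisy OR model. Unless both factors are binary, it requires $A$ and $B$ to be independent within the stratum under study. This excludes correlated exposures, as well as factors made dependent by conditioning on a mediator. The requirement cannot simply be deleted. Among subjects with high $A$, those with high $B$ may have the very highest values of $A$, and then (1) can hold although $B$ has no effect.

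We replace independence by the qualitative assumption of likelihood ratio dependence. Let $\theta$ be the odds ratio between the two *dichotomized* factors. Our criterion is

*Corrected superadditivity:*
$$D>\begin{cases}(\theta-1)\,S_{11}&\text{if }\theta\ge 1,\\ (1-\theta)\,R_{00}&\text{if }\theta\le 1.\end{cases} \tag{2}$$

Every quantity in (2) is observable, and the case $\theta=1$ is (1). Theorem 4.1 shows that (2) implies mechanistic interaction. Theorem 4.2 shows that, for risks that increase with exposure, no weaker criterion does. Section 5 treats higher-order interaction, which BD left for future work, and Section 7 discusses the literature. All comparisons with BD, including numbering, refer to the arXiv version of their paper.

## 2 Assumptions and notation

We use the framework of BD. The regime indicator $\sigma$ takes the value $ab$ when $(A,B)$ is set to $(a,b)$ by intervention, and the value $\emptyset$ under observation. The context $W=(C,U)$ has an observed part $C$ and a possibly unobserved part $U$. We fix a stratum $C=c$, condition on it throughout, and drop it from the notation. Put
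$$\pi_u(a,b)=P(Y=0\mid U=u,\ \sigma=ab),$$
a measurable function of $(u,a,b)$. The structural conditions are those of BD.

**Condition 1.** The factors are scalar, with ranges $\mathcal A$ and $\mathcal B$ that are Borel subsets of $\mathbb R$.

**Condition 2.** Each $\pi_u$ is non-increasing in both arguments.

Choose cutoffs $\tau_A\in\mathcal A$ and $\tau_B\in\mathcal B$, and let $\alpha=1[A>\tau_A]$ and $\beta=1[B>\tau_B]$. These split the ranges into low parts $\mathcal A_0,\mathcal B_0$ and high parts $\mathcal A_1,\mathcal B_1$. *Cell* $ij$ is the set $\mathcal A_i\times\mathcal B_j$.

Under observation, let $p_{ij}>0$ be the probability of cell $ij$, and let $P_{ij}$ be the law of $(A,B)$ given that cell, with marginals $P^A_{ij}$ and $P^B_{ij}$. Then
$$S_{ij}=P(Y=0\mid\alpha=i,\beta=j,\sigma=\emptyset),\qquad \theta=\frac{p_{11}p_{00}}{p_{10}p_{01}}.$$
We write $\le_{\rm st}$ for stochastic order, $\wedge$ and $\vee$ for coordinatewise minimum and maximum, and $x^+=\max(x,0)$.

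## 3 No mechanistic interaction

The *point null hypothesis* of BD is the noisy OR model, $\pi_u(a,b)=\lambda_u(a)\mu_u(b)$ for all $u$. We measure synergistic departure from it as follows.

**Definition 3.1.** The *interaction ratio* $\rho_u$ is the largest $\gamma\in[0,1]$ such that
$$\pi_u(a,b)\,\pi_u(a',b')\ \ge\ \gamma\,\pi_u(a,b')\,\pi_u(a',b)\qquad\text{for all }a\ge a',\ b\ge b'. \tag{3}$$
We put $\rho=\inf_u\rho_u$.

Within our stratum, the *interval null hypothesis* of BD is the statement $\rho=1$. If $\rho<1$, there is mechanistic interaction in their sense, written $A*B\,[W]$. The smaller $\rho$ is, the more an increase in one factor can amplify the multiplicative effect of the other.

**Lemma 3.1.** *If $0\le x,y\le m$, $z\ge0$, $\gamma\ge 0$ and $zm\ge\gamma xy$, then $z\ge\gamma(x+y-m)$.*

**Proof.** This is trivial for $m=0$. Otherwise use $xy\ge m(x+y-m)$, which is $(m-x)(m-y)\ge0$. ∎

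## 4 Observational identification of mechanistic interaction

We keep two of the causal conditions of BD.

**Condition 3.** $Y\perp\!\!\!\perp\sigma\mid(A,B,W)$.

**Condition 4.** $U\perp\!\!\!\perp(A,B,\sigma)\mid C$.

Together they give
$$S_{ij}=\mathrm E\,s_{ij}(U),\qquad\text{where } s_{ij}(u)=\int\pi_u\,dP_{ij}. \tag{4}$$

Their Condition 5 is independence of $A$ and $B$. We replace it by likelihood ratio dependence (Lehmann, 1966).

**Condition 5′.** Under observation, $(A,B)$ has a density $f$ with respect to a product of $\sigma$-finite measures. Either
$$f(a,b)f(a',b')\ \ge\ f(a,b')f(a',b)\qquad\text{for all }a>a',\ b>b' \tag{5}$$
(*positive dependence*), or the reverse inequality holds for all $a>a'$, $b>b'$ (*negative dependence*).

Independent factors satisfy this condition, with $f=1$ relative to the product of their laws. So does every nondegenerate bivariate normal pair. The analyst need not know which sign applies.

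### 4.1 Total positivity

We shall use the four functions theorem (Ahlswede and Daykin, 1978; Karlin and Rinott, 1980). It states that if non-negative integrable functions on a product of Borel subsets of $\mathbb R$, equipped with a product of $\sigma$-finite measures, satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$, then
$$\int f_1\int f_2\le\int f_3\int f_4 .$$

A non-negative function $f$ is *multivariate totally positive of order two* (MTP₂) if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$ for all $x,y$. In two dimensions this is (5). The next lemma is a standard form of the inequality of Holley (1974).

**Lemma 4.1.** *Let $f$ be MTP₂, with finite positive integrals against the products $\lambda=\bigotimes\lambda_l$ and $\lambda'=\bigotimes\lambda'_l$ of $\sigma$-finite measures. Suppose that, for each $l$, either $\lambda_l=\lambda_l'$, or these measures are carried by sets $E_l$ and $E'_l$ with every point of $E_l$ strictly below every point of $E_l'$. Then the law proportional to $f\,d\lambda$ is stochastically smaller than the law proportional to $f\,d\lambda'$.*

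**Proof.** On a coordinate of the first kind, use the base measure $\lambda_l$ and let $E_l=E_l'$ be the whole range. On one of the second kind, use $\lambda_l+\lambda_l'$. Put $E=\prod E_l$ and $E'=\prod E'_l$. For bounded non-increasing $\varphi\ge0$, the four functions theorem applies to $f1_E$, $\varphi f1_{E'}$, $\varphi f1_E$ and $f1_{E'}$. It shows that the mean of $\varphi$ under the second law is at most its mean under the first. ∎

### 4.2 Main theorem

Define
$$K=\max(\theta,1),\qquad H=S_{10}+S_{01}-S_{00}-(1-\theta)^+R_{00},\qquad \Delta=H-KS_{11}.$$
Then $\Delta=D-(\theta-1)^+S_{11}-(1-\theta)^+R_{00}$, so (2) is the statement $\Delta>0$.

**Theorem 4.1.** *Under Conditions 1–4 and 5′,*
$$KS_{11}\ \ge\ \rho H. \tag{6}$$
*Consequently, corrected superadditivity implies $A*B\,[W]$, with*
$$\rho\le KS_{11}/H<1 .$$
*Moreover, the interacting contexts have probability at least $\Delta$: if $\rho_u=1$ throughout a measurable set $N$, then $P(U\notin N)\ge\Delta$.*

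**Proof.** Fix $u$, write $\pi=\pi_u$ and $s_{ij}=s_{ij}(u)$, and put
$$h=s_{10}+s_{01}-s_{00}-(1-\theta)^+(1-s_{00}).$$
We shall show that
$$Ks_{11}\ge\rho_u h\qquad\text{and}\qquad h\le1. \tag{7}$$
The first inequality gives $Ks_{11}\ge\rho h$ whatever the sign of $h$, and (6) follows by (4). Also, $h-Ks_{11}$ has expectation $\Delta$, and by (7) it is at most $0$ on $N$ and at most $1$ elsewhere. This gives the last assertion.

In what follows, $a_i$ ranges over $\mathcal A_i$ and $b_j$ over $\mathcal B_j$.

*Positive dependence.* Integrating
$$f(a_1,b_1)f(a_0,b_0)\ge f(a_1,b_0)f(a_0,b_1)$$
over all four arguments gives $\theta\ge1$. If we first multiply by the corresponding instance of (3), we obtain
$$\theta\,s_{11}s_{00}\ \ge\ \rho_u\,s_{10}s_{01}. \tag{8}$$
Lemma 4.1 gives $P_{00}\le_{\rm st}P_{10}$ and $P_{00}\le_{\rm st}P_{01}$, so $s_{10},s_{01}\le s_{00}$ by Condition 2. Thus $h\le s_{01}\le1$, and Lemma 3.1 turns (8) into $\theta s_{11}\ge\rho_uh$.

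*Negative dependence.* Now
$$f(a_1,b_0)f(a_0,b_1)\ \ge\ f(a_1,b_1)f(a_0,b_0), \tag{9}$$
so $\theta\le1$ and $K=1$. Integrate (9) with $a_0$ confined to an arbitrary Borel set, and then instead with $b_0$ so confined. This gives two inequalities between measures:
$$P^A_{01}\ge\theta P^A_{00},\qquad P^B_{10}\ge\theta P^B_{00}.$$
Hence
$$Q=\theta P_{00}+\frac{(P^A_{01}-\theta P^A_{00})\otimes(P^B_{10}-\theta P^B_{00})}{1-\theta},$$
with the second term omitted when $\theta=1$, is a probability law on cell $00$. Its marginals are $P^A_{01}$ and $P^B_{10}$.

Draw $(A_0,B_0)\sim Q$ and, independently, $(A_1,B_1)\sim P_{11}$. Since $\pi\le1$,
$$\mathrm E\,\pi(A_0,B_0)\le\theta s_{00}+1-\theta. \tag{10}$$

Reversing the order of $\mathcal B$ makes $f$ MTP₂ and places $\mathcal B_1$ below every $b_0$. Apply Lemma 4.1 to $\mathcal A_1\times\mathcal B_1$ and $\mathcal A_1\times\{b_0\}$, using a point mass at $b_0$. For $P^B_{10}$-almost every $b_0$, it shows that the law of $A$ given $(\alpha=1,B=b_0)$ is stochastically larger than $P^A_{11}$. Therefore
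$$\mathrm E\{\pi(A,b_0)\mid\alpha=1,B=b_0\}\le \mathrm E\,\pi(A_1,b_0).$$
Integrating against $P^B_{10}$, and then exchanging the roles of the factors, we find
$$s_{10}\le \mathrm E\,\pi(A_1,B_0),\qquad s_{01}\le \mathrm E\,\pi(A_0,B_1). \tag{11}$$

Since $A_0<A_1$ and $B_0<B_1$, inequality (3), Condition 2 and Lemma 3.1 give
$$\pi(A_1,B_1)\ge\rho_u\{\pi(A_1,B_0)+\pi(A_0,B_1)-\pi(A_0,B_0)\}.$$
Taking expectations and using (10) and (11),
$$s_{11}\ge\rho_u\{s_{10}+s_{01}-\theta s_{00}-(1-\theta)\}=\rho_uh .$$
Finally, $\pi(A_1,B_0)\le\pi(A_0,B_0)$, so (10) and (11) also give $s_{10}\le\theta s_{00}+1-\theta$. Hence $h\le s_{01}\le1$. ∎

For independent factors, Theorem 4.1 gives the main theorem of BD without their condition $\pi_u(\tau_A,\tau_B)>0$. Their Corollary 2 concerns the excess risk criterion $R_{11}>R_{10}+R_{01}$, and assumes effects that are monotone in an unknown direction. The corrected version needs no monotonicity.

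**Corollary 1.** *Under Conditions 1, 3, 4 and 5′, the inequality*
$$\min(\theta,1)\,R_{11}-R_{10}-R_{01}>(\theta-1)^+S_{11}$$
*implies $A*B\,[W]$.*

**Proof.** Suppose $\rho=1$ and fix $u$. Under positive dependence, (8) was derived without Condition 2, and it gives
$$\theta s_{11}\ge s_{10}s_{01}\ge s_{10}+s_{01}-1.$$
Under negative dependence, (3) and $\pi\le1$ give
$$1-\pi(a_1,b_1)\le\{1-\pi(a_1,b_0)\}+\{1-\pi(a_0,b_1)\}.$$
Multiply the left side by $f(a_1,b_1)f(a_0,b_0)$ and the right side by the larger quantity $f(a_1,b_0)f(a_0,b_1)$. Integration gives
$$\theta(1-s_{11})\le(1-s_{10})+(1-s_{01}).$$
In either case, averaging over $u$ contradicts the stated inequality. ∎

Positive dependence often comes from an unobserved common cause that also affects $Y$, in violation of Condition 4. The same correction covers such a confounder, if it acts through a mechanism of its own.

**Corollary 2.** *Let $W=(C,U,V)$ with $V$ scalar, and assume Conditions 1 and 3. Suppose that*
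$$\pi_{uv}(a,b)=\nu_u(v)\,\pi_u(a,b),$$
*where both factors are non-increasing with values in $[0,1]$. Suppose also that, under observation, $(A,B,V)$ has an MTP₂ density and is independent of $U$. Then (6) holds, with $\rho$ the infimum over all $(u,v)$. In particular, (2) implies $A*B\,[W]$.*

**Proof.** Fix $u$. Put $\pi(a,b,v)=\pi_{uv}(a,b)$, and let $s_{ij}$ be its mean given $(\alpha,\beta)=(i,j)$. Then $S_{ij}$ is again the average of $s_{ij}$ over $u$.

For $x=(a_1,b_0,v)$ and $y=(a_0,b_1,v')$ we have
$$\pi(x\vee y)\pi(x\wedge y)\ge\rho\,\pi(x)\pi(y).$$
Indeed, the factors $\nu_u$ agree on the two sides, and $\pi_u$ satisfies (3) with $\gamma=\rho$ unless $\nu_u$ vanishes identically.

Let $f$ be the density of $(A,B,V)$. The four functions theorem, applied to the restrictions of $f$ to the four cells, gives $\theta\ge1$. Applied to the restrictions of $f\pi$, with the one on cell $10$ multiplied by $\rho$, it gives $\theta s_{11}s_{00}\ge\rho s_{10}s_{01}$. Lemma 4.1 gives $s_{10},s_{01}\le s_{00}$. Now apply Lemma 3.1 and average over $u$. ∎

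### 4.3 Sharpness

Call a table of risks *ordered* if $R_{00}\le R_{10}\le R_{11}$ and $R_{00}\le R_{01}\le R_{11}$. Under Conditions 1–4 and positive dependence, Lemma 4.1 shows that no other table can occur.

**Theorem 4.2.** *Let any positive cell probabilities and any ordered table of risks be given. Among the models that reproduce them and satisfy Conditions 1–4 and 5′:*

*(i) if $\Delta\le0$, there is one that obeys the point null hypothesis;*

*(ii) if $\Delta>0$, there is one with $\rho=KS_{11}/H$, and one with $P(\rho_U<1)=\Delta$.*

**Proof.** Take both cutoffs to be $0$. Give $(A,B)$ the first of the following laws if $\theta\ge1$, and the second if $\theta<1$:
$$
\begin{array}{c|cc}
 & b=0 & b=1\\ \hline
a=0 & p_{00} & p_{01}\\
a=1 & p_{10} & p_{11}/\theta\\
a=2 & 0 & (1-1/\theta)p_{11}
\end{array}
\qquad\quad
\begin{array}{c|ccc}
 & b=-1 & b=0 & b=1\\ \hline
a=0 & 0 & p_{00} & p_{01}\\
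a=1 & (1-\theta)p_{10} & \theta p_{10} & p_{11}
\end{array}
$$
Both have the required cell probabilities, and in both the minor on $\{0,1\}^2$ vanishes. The other minors are non-negative in the first array and non-positive in the second. Thus Condition 5′ holds.

Let $U$ take finitely many values, independently of $(A,B)$. Keep its law, and the law of $Y$ given $(A,B,U)$, the same in all regimes, so that Conditions 3 and 4 hold. It remains to choose non-increasing functions $\pi_u$ and their weights. By the *table* of a function we mean its vector $(s_{00},s_{10},s_{01},s_{11})$.

If $D\le0$, then $\Delta\le0$. Give the product functions
$$0,\qquad(1-\alpha)(1-\beta),\qquad1-\beta,\qquad1-\alpha,\qquad1$$
the respective weights $R_{00}$, $-D$, $S_{10}-S_{11}$, $S_{01}-S_{11}$ and $S_{11}$. These weights are non-negative, sum to one, and reproduce the $S_{ij}$.

Now let $D>0$. Put $\omega=0$ if $\theta\ge1$, and $\omega=\min\{R_{00},D/(1-\theta)\}$ otherwise. Let
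$$\eta=S_{10}+S_{01}-S_{00}-(1-\theta)\omega ,$$
and note that $\eta-S_{11}=D-(1-\theta)\omega\ge0$. Assign non-negative weights to product functions as follows.

| Function | Table | Weight |
|---|---|---|
| $0$ | $(0,0,0,0)$ | $R_{00}-\omega$ |
| $1[b=-1]$, used only if $\theta<1$ | $(0,1-\theta,0,0)$ | $\omega$ |
| $1-\beta$ | $(1,1,0,0)$ | $S_{00}-S_{01}$ |
| $1-\alpha$ | $(1,0,1,0)$ | $S_{00}-S_{10}+(1-\theta)\omega$ |

These have total weight $1-\eta$ and contribute $(S_{00}-\eta,\,S_{10}-\eta,\,S_{01}-\eta,\,0)$. We give the remaining weight $\eta$ to functions of the form
$$\pi^{\gamma,x}(a,b)=\gamma^{\alpha\beta}\,x^{1[a=2]},\qquad \gamma,x\in[0,1],$$
where $0^0=1$. Such a function is non-increasing, has interaction ratio $\gamma$, and is a product when $\gamma=1$. Its table is
$$\bigl(1,\ 1,\ 1,\ \gamma\{K^{-1}+(1-K^{-1})x\}\bigr).$$
So only $S_{11}$ remains to be matched.

Suppose $\Delta\le0$. Then $\eta=H\le KS_{11}$ if $\theta\ge1$, and $\eta=S_{11}$ if $\theta<1$. In both cases $\eta/K\le S_{11}\le\eta$, so $\gamma=1$ and a suitable $x$ prove (i).

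Suppose $\Delta>0$. Then $\eta=H$ in both cases, and we take $x=0$. For the first model in (ii), put weight $H$ on $\gamma=KS_{11}/H$. For the second, put weight $KS_{11}$ on $\gamma=1$ and weight $\Delta$ on $\gamma=0$. ∎

**Comment.** Some restriction on dependence is indispensable. In the first array, move all the mass of cell $11$ to $a=2$. The table of $\pi^{1,x}$ becomes $(1,1,1,x)$. The construction, with $\omega=0$, then reproduces every ordered table under the point null hypothesis, whatever the cell probabilities.

### 4.4 When no correction is needed

If the full law of $(A,B)$ is known, we can decide exactly whether the original test is valid. Condition 5′ is not assumed here.

**Theorem 4.3.** *Fix an observational law of $(A,B)$. Superadditivity implies $A*B\,[W]$ in every model with this law that satisfies Conditions 1–4 if and only if*
$$P^A_{11}\le_{\rm st}P^A_{10},\quad P^A_{00}\le_{\rm st}P^A_{01},\quad P^B_{11}\le_{\rm st}P^B_{01},\quad P^B_{00}\le_{\rm st}P^B_{10}. \tag{12}$$

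**Proof.** Assume (12) and $\rho=1$, and fix $u$. Put $g_1(a)=\pi(a,\tau_B)$ and $g_2(b)=\pi(\tau_A,b)$. By Lemma 3.1,
$$\pi(a,b)+\pi(a',b')\ge\pi(a,b')+\pi(a',b)\qquad(a\ge a',\ b\ge b').$$
Hence $\pi(a,b)-g_1(a)-g_2(b)+\pi(\tau_A,\tau_B)$ is non-negative on cells $00$ and $11$, and non-positive on the other two. It follows that $s_{10}+s_{01}-s_{11}-s_{00}$ is at most
$$\int g_1\,d(P^A_{10}-P^A_{11})+\int g_1\,d(P^A_{01}-P^A_{00})+\int g_2\,d(P^B_{01}-P^B_{11})+\int g_2\,d(P^B_{10}-P^B_{00}).$$
Each integral is non-positive, since $g_1$ and $g_2$ are non-increasing. Averaging over $u$ gives $D\le0$.

Conversely, take $\pi(a,b)=1[a\le t]$ in every context, so that there is no interaction. Then
$$D=\begin{cases}P_{10}(A\le t)-P_{11}(A\le t)&\text{if }t>\tau_A,\\ P_{01}(A\le t)-P_{00}(A\le t)&\text{if }t\le\tau_A.\end{cases}$$
If either of the first two relations in (12) fails, some $t$ gives $D>0$. The other two relations are handled by symmetry. ∎

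All four relations are equalities for independent factors and for binary factors. These are the two cases treated by BD.

## 5 Higher-order interaction

Now let $X=(X_1,\dots,X_k)$, with $k\ge2$, replace $(A,B)$ in Conditions 1–4. The point null hypothesis of *no $k$-way interaction* is a noisy OR of mechanisms, each of which omits some factor:
$$\pi_u(x)=\prod_{r=1}^k\lambda_{ur}(x), \tag{13}$$
where $\lambda_{ur}$ is non-increasing, takes values in $[0,1]$, and does not depend on $x_r$.

Given points $y^1,\dots,y^k$, let $y^*$ be the point whose $m$th coordinate is the second smallest of $y^1_m,\dots,y^k_m$, counted with multiplicity.

**Definition 5.1.** The *$k$-way interaction ratio* $\rho$ is the largest $\gamma\in[0,1]$ such that
$$\pi_u(y^*)\prod_{ij\in T}\pi_u(y^i\wedge y^j)\ \ge\ \gamma\prod_{i=1}^k\pi_u(y^i) \tag{14}$$
for all $u$, all $y^1,\dots,y^k$, and all trees $T$ with vertex set $\{1,\dots,k\}$. There is *$k$-way mechanistic interaction* if $\rho<1$.

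For $k=2$ we have $y^*=y^1\vee y^2$, and recover Definition 3.1.

For every $k$, the model (13) implies $\rho=1$. To see this, consider one factor $\lambda=\lambda_{ur}$. In each coordinate, at most one of the $k$ points lies strictly below $y^*$. Some point $y^{i_0}$ is therefore at least $y^*$ in all $k-1$ coordinates other than $r$, and so $\lambda(y^*)\ge\lambda(y^{i_0})$. Root $T$ at $i_0$. For each other vertex $i$, with parent $j$, we have $\lambda(y^i\wedge y^j)\ge\lambda(y^i)$. Multiplying over vertices and over $r$ gives (14) with $\gamma=1$.

Dichotomize each factor, and index the cells by $\varepsilon\in\{0,1\}^k$. Define $p_\varepsilon>0$, $P_\varepsilon$ and $S_\varepsilon$ as before. Let $\mathbf 0$ and $\mathbf 1$ be the all-low and all-high cells, and let $e_m$ be the cell in which only factor $m$ is high. Let $(i)$ be the cell in which only factor $i$ is low, and $(ij)$ the cell in which only factors $i$ and $j$ are low. Put
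$$\Theta=\frac{p_{\mathbf 1}\,p_{\mathbf 0}^{\,k-1}}{\prod_m p_{e_m}},\qquad H_T=\sum_iS_{(i)}-\sum_{ij\in T}S_{(ij)} .$$

**Theorem 5.1.** *Assume Conditions 1–4, and that under observation $X$ has an MTP₂ density $f$ with respect to a product of $\sigma$-finite measures. Then, for every tree $T$,*
$$\Theta\,S_{\mathbf 1}\ge\rho\,H_T .$$
*In particular, $H_T>\Theta S_{\mathbf 1}$ implies $k$-way mechanistic interaction, and excludes every model of the form (13).*

**Proof.** Let $Q$ be the product, over $m$, of the law of $X_m$ under $P_{e_m}$.

*Step 1: $Q\le\Theta P_{\mathbf 1}$.* Choose Borel sets $E_l$ in the high parts of the ranges, and let
$$q(J)=P(X_l\in E_l\text{ for }l\in J,\ \ X_l\text{ low for }l\notin J).$$
For $m\notin J$, apply the four functions theorem to the restrictions of $f$ to four such events. This gives
$$q(J)\,q(\{m\})\le q(\emptyset)\,q(J\cup\{m\}).$$
By induction, $\prod_mq(\{m\})\le p_{\mathbf 0}^{k-1}q(\{1,\dots,k\})$. This is the claim on the rectangle $\prod E_l$. It extends to finite disjoint unions of rectangles, and then to all Borel sets by the monotone class theorem.

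*Step 2: a coupling.* We construct vectors $X^\varepsilon\sim P_\varepsilon$ on one probability space such that
$$X^\varepsilon\le X^{\varepsilon'}\text{ almost surely whenever }\varepsilon\le\varepsilon',\qquad Z:=(X^{e_1}_1,\dots,X^{e_k}_k)\sim Q. \tag{15}$$

Let $\xi_1,\dots,\xi_k$ be independent and uniform on $(0,1)$. Generate the coordinates of $X^\varepsilon$ one at a time: first those with $\varepsilon_m=1$, then those with $\varepsilon_m=0$, each group in increasing order of $m$. Take $X^\varepsilon_m$ to be the $\xi_m$-quantile of its conditional law under $P_\varepsilon$, given the coordinates already generated. Then $X^\varepsilon\sim P_\varepsilon$. In cell $e_m$, coordinate $m$ comes first, so $Z_m$ depends only on $\xi_m$. Hence $Z\sim Q$.

Let $\varepsilon\le\varepsilon'$. A coordinate with $\varepsilon_m<\varepsilon'_m$ is automatically ordered. Call the other coordinates *common*. They are generated in the same relative order in both vectors, and we use induction along that order.

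Just before the common coordinate $m$ is generated, the conditional laws of the two vectors are proportional to $f\,d\lambda$ and $f\,d\lambda'$, for product measures $\lambda$ and $\lambda'$. Each factor of these products is either a point mass at a value already generated, or the base measure restricted to the low or high part of a range. The normalizing constants are almost surely finite and positive. There are three kinds of coordinate $l$:

- If $l$ is common and already generated, the point masses are equal or correctly ordered, by induction.
- If $l$ is common and not yet generated, then $\lambda_l=\lambda_l'$.
- If $l$ is not common, then $\lambda_l$ is carried by the low part and $\lambda'_l$ by the high part.

Lemma 4.1 therefore orders the two conditional laws of coordinate $m$, and hence their $\xi_m$-quantiles. This proves (15).

*Step 3: linearization.* Fix $u$ and write $\pi=\pi_u$. Put
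$$y^i=X^{(i)},\qquad z_i=\pi(y^i),\qquad z_{ij}=\pi(X^{(ij)}).$$
By (15), $y^i_m\ge Z_m$ for all $i\ne m$, so $y^*\ge Z$. Also $X^{(ij)}\le y^i\wedge y^j$. Condition 2 and (14) now give
$$z_{ij}\ge\max(z_i,z_j),\qquad \pi(Z)\prod_{ij\in T}z_{ij}\ge\rho\prod_iz_i .$$
We claim that $\pi(Z)\ge\rho L$, where $L=\sum_iz_i-\sum_{ij\in T}z_{ij}$.

Rooting $T$ at $i$ shows that $L\le z_i$, so we may assume that every $z_i$ is positive. Number the vertices so that each $n\ge2$ has exactly one earlier neighbour $n'$. Define $t_1=z_1$ and $t_n=t_{n-1}z_n/z_{nn'}$. If $t_{n-1}\le\min(z_1,\dots,z_{n-1})$, then $t_{n-1}\le z_{nn'}$, and so
$$t_{n-1}-(z_{nn'}-z_n)\ \le\ t_n\ \le\ \min(t_{n-1},z_n).$$
By induction $t_k\ge L$. Since $\pi(Z)\ge\rho t_k$, the claim follows.

Step 1 now gives $\Theta\int\pi\,dP_{\mathbf 1}\ge \mathrm E\,\pi(Z)\ge\rho\,\mathrm EL$. Averaging over $u$ completes the proof. ∎

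**Theorem 5.2.** *Suppose that*
$$p_\varepsilon\propto\prod_m\phi_m^{\varepsilon_m}\theta_m^{\varepsilon_m\varepsilon_{j(m)}},\qquad\text{where }\phi_m>0,\ \theta_m\ge1,\ j(m)\ne m .$$
*Then some model with these cell probabilities satisfies the hypotheses of Theorem 5.1, has the form (13), and has $H_T=\Theta S_{\mathbf 1}=1$ for every $T$. Thus $\Theta$ cannot be replaced by any smaller number.*

This family contains all binary Markov trees with positive cell probabilities and positively associated neighbours. For $k=3$ it contains all pairwise log-linear models with non-negative associations.

**Proof.** Let each factor take the values $0,1,2$, with cutoff $0$. Put
$$f(x)\propto\prod_m\psi_m(x_m)\,1[x_m\le1\text{ or }x_{j(m)}\ge1],$$
where $\psi_m$ takes the values $1$, $\phi_m$, $\phi_m(\theta_m-1)$ at $0,1,2$. Each indicator is that of a set closed under $\wedge$ and $\vee$, so $f$ is MTP₂. Summing within cells gives the stated $p_\varepsilon$, and $\Theta=\prod_m\theta_m$. Let
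$$\pi(x)=\prod_m\bigl\{1-1[x_m=2,\text{ and }x_l\ge1\text{ for all }l\ne j(m)]\bigr\}.$$
The $m$th factor is non-increasing and omits $x_{j(m)}$, so (13) holds.

On the support of $f$, the function $\pi$ vanishes exactly at the points of cell $\mathbf 1$ with some coordinate equal to $2$. In that cell the coordinates are independent, with $P_{\mathbf 1}(X_m=1)=1/\theta_m$. Hence $S_{\mathbf 1}=1/\Theta$, while every other $S_\varepsilon$ equals $1$. ∎

## 6 Examples

**Example 1.** Let $(A,B)$ be bivariate normal with correlation $r$, where $0<|r|<1$. The odds on $\beta=1$ given $A=a$ are strictly monotone in $a$. The first relation in (12) therefore fails if $r>0$, and the second fails if $r<0$. So the uncorrected test is invalid for every such $r$ and every choice of cutoffs, whereas Theorem 4.1 applies.

For $r=-1/2$ with median cutoffs, $\theta=1/4$. The risks
$$(R_{00},R_{10},R_{01},R_{11})=(0.01,\,0.02,\,0.02,\,0.039)$$
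give $D=0.009$, against a threshold of $0.0075$. Under Conditions 1–4 they establish interaction, although $R_{11}<R_{10}+R_{01}$.

**Example 2.** Let $\theta=1.2$, and let the risks, in the same order, be $(0.1,\,0.2,\,0.2,\,0.6)$. Then $H=0.7$ and $KS_{11}=0.48$. Under the conditions of Theorem 4.1, at least $22\%$ of the stratum belongs to interacting contexts, and $\rho\le24/35$. By Theorem 4.2, neither bound can be improved.

**Example 3.** In their Example 3, BD condition on a covariate $G$ and on a mediator $M$ influenced by both factors. The factors are independent given $G$ but not given $(M,G)$, so their analysis is confined to binary factors.

Suppose that, given $G$, we have $M=g_1(A)+g_2(B)+\zeta$, where $g_1,g_2$ are non-decreasing and the independent error $\zeta$ has a log-concave density $\varphi$. Given $M=m$ as well, the factors have a density proportional to $\varphi\{m-g_1(a)-g_2(b)\}$ relative to a product measure. Concavity of $\log\varphi$ gives the reverse of (5), so Condition 5′ holds.

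Under the remaining assumptions of that example, the inequality
$$R_{11}-R_{10}-R_{01}+\theta R_{00}>0$$
in a stratum of $(M,G)$ therefore implies interaction for continuous factors too. The functions $g_1$, $g_2$ and $\varphi$ need not be known. By Theorem 5.1 of BD, this is an interaction between the direct effects of $A$ and $B$.

## 7 Related work

The framework, the two-factor null hypotheses and the test for independent factors are due to BD. Their deterministic theory (Berzuini and Dawid, 2013) also assumes independence. VanderWeele, Chen and Ahsan (2011) showed, using potential outcomes, that contrasts of dichotomized risks can establish interaction on the underlying continuous scale. The independent case of Corollary 1 is close to that work. That categorizing correlated predictors can create spurious statistical interaction is well known (Maxwell and Delaney, 1993; Thoresen, 2019). We know of no earlier correction of the form (2), or converse of the form of Theorem 4.2.

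For factors observed without coarsening, empirical conditions for interaction are given by VanderWeele and Robins (2008) and Ramsahai (2013), and bounds on its prevalence by Sjölander et al. (2014). Later work treats ordinal outcomes (Zaidi and VanderWeele, 2021) and attribution to two binary exposures (Luo et al., 2026). In these settings the factors do not vary within a cell, so the difficulty addressed here does not arise. The comparison of products in (8), without the factor $\theta$, is the peril ratio comparison of Lee (2013).

Tree contrasts such as $H_T$ go back to the bound of Hunter (1976) on the probability of a union. VanderWeele and Richardson (2012) developed tests of this kind for interaction among many binary exposures. What Section 5 adds is the treatment of dependent, dichotomized factors through $\Theta$. Sequential quantile coupling is a standard device (Müller and Stoyan, 2002). Our variant lets the order of generation depend on the cell, which makes the coordinates of $Z$ independent.

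## 8 Discussion

The two signs of dependence have very different consequences. Under negative dependence, and with $R_{00}>0$, criterion (2) asks that the relative excess risk due to interaction, $D/R_{00}$, exceed $1-\theta$. For a rare outcome this can be assessed approximately in a case-control study, with $\theta$ estimated from the controls.

Under positive dependence, $D\le R_{11}$, so (2) fails whenever $R_{11}\le1-1/\theta$. By Theorem 4.2, no other criterion based on the same tables and assumptions can then succeed. For rare outcomes and appreciably positively associated exposures, finer measurements or further assumptions are necessary.

Our optimality statements have limits. They concern the whole class of laws allowed by the dependence condition, and a parametric model for the factors may permit a smaller correction. Under negative dependence the observed risks need not be ordered. Theorem 4.1 remains valid for such tables, but Theorem 4.2 does not cover them. For three or more factors, we have treated only positive dependence, and have proved $\Theta$ optimal only for the cell probabilities of Theorem 5.2.
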